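\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp non-asymptotic validity of conformal e-testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The conformal CUSUM e-procedure with threshold $c$ is known to raise false alarms
  with asymptotic frequency at most $1/c$.
  We show that its false alarms are dominated by coin tossing.
  One can generate online a binary sequence
  that is IID Bernoulli with parameter $1/c$ under exchangeability
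  and has a 1 in every time interval over which the conformal e-values multiply to $c$ or more.
  Hence the number of false alarms by any time is stochastically at most binomial,
  and the expected time of the $k$th false alarm is at least $kc$.
  For the reverse Shiryaev--Roberts procedure the binomial tail bound holds with a factor of 2,
  which is optimal,
  and the worst-case expected time of the first false alarm is only about $c/2$.
  For both procedures we obtain a sharp law of the iterated logarithm.
\end{abstract}

\section{Introduction}

Conformal e-testing, developed by Vovk, Nouretdinov, and Gammerman \cite{VNG},
monitors the assumption of exchangeability by multiplying conformal e-values.
The products are not martingales, and Ville's inequality fails for them.
Nevertheless, Propositions~5 and~6 of \cite{VNG} show that the CUSUM procedure
and a reversed form of the Shiryaev--Roberts procedure keep a property of validity.
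If $c$ is the threshold and $A_n$ is the number of alarms by time $n$,
then, under exchangeability,
\begin{equation}\label{eq:old}
  \limsup_{n\to\infty}\frac{A_n}{n}\le\frac1c
  \quad\text{a.s.}
\end{equation}
This leaves open how long one can expect to wait for a false alarm,
which is the usual measure of validity in change detection.
Non-asymptotic validity was proposed as a problem
already in the first version \cite{Vovk2020} of that paper.

More is known when the evidence forms a martingale in the natural direction of time.
Procedures based on conformal test martingales wait at least $c$ steps on average
for a false alarm \cite{Vovk2021};
see \cite{BR} for recent results on their efficiency.
With a suitable betting function they even reproduce the null distribution
of the standard CUSUM procedure \cite{VNG2025},
and the authors of \cite{VNG2025} ask what partial validity results
hold for conformal e-testing.
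The first alarm $\tau_1$ of an e-detector satisfies $\E\tau_1\ge c$ \cite{SRR}
and $\P(\tau_1\le N)\le N/c$ \cite{Ramdas1},
and Ramdas \cite{Ramdas2} argues that both guarantees should be required.
The proofs of $\E\tau_1\ge c$ use optional stopping at $\tau_1$.
This is unavailable in conformal e-testing,
where the martingale property holds backwards in time while the procedure runs forwards.
We will see that the obstacle is real:
$\E\tau_1\ge c$ is false for the reverse Shiryaev--Roberts procedure.

In this paper we replace \eqref{eq:old} by sharp statements that hold at every time.
Section~\ref{sec:def} gives the definitions
and adds a third, ``discounted'', procedure lying between the two studied in \cite{VNG}.
Section~\ref{sec:CUSUM} contains the main result, Theorem~\ref{thm:main}.
It provides one IID Bernoulli sequence that has a 1 in every time interval
that could trigger the CUSUM or the discounted procedure,
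however these intervals overlap.
Upper bounds for coin tossing therefore transfer to false alarms without loss.
To our knowledge, this is new even for CUSUM based on ordinary likelihood ratios.

The reverse Shiryaev--Roberts procedure is the topic of Sect.~\ref{sec:rSR}.
Theorem~\ref{thm:rSR} bounds the tail of $A_n$ by twice the binomial tail,
and Corollary~\ref{cor:LIL} gives the rate in \eqref{eq:old} for all three procedures.
In Sect.~\ref{sec:tight} we show in what sense these results cannot be improved,
and Sect.~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{Conformal e-values and three procedures}
\label{sec:def}

We use the setting of \cite[Sect.~2]{VNG}.
Observations belong to a measurable space $\mathbf{Z}$.
A \emph{conformal e-predictor} is a nonnegative measurable function $f(z_1,\dots,z_n)$,
defined for all $n\ge1$,
that is symmetric in $z_1,\dots,z_{n-1}$
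and whose average over all orderings of $z_1,\dots,z_n$ is at most 1.
Given random observations $Z_1,Z_2,\dots$,
the \emph{conformal e-variables} are $E_n:=f(Z_1,\dots,Z_n)$;
their values are denoted by $e_n$.

Let $\FFF_n$ be generated by the symmetric measurable functions of $Z_1,\dots,Z_{n-1}$
and by $Z_n,Z_{n+1},\dots$.
Under exchangeability, averaging over the orderings of $Z_1,\dots,Z_n$ gives
\cite[Proposition~1]{VNG}
\begin{equation}\label{eq:flow}
  \FFF_{n+1}\subseteq\FFF_n,
  \qquad
  E_n\ge0\text{ is $\FFF_n$-measurable},
  \qquad
  \E(E_n\mid\FFF_{n+1})\le1.
\end{equation}
Any finite or infinite sequence satisfying \eqref{eq:flow} for some $\sigma$-algebras $\FFF_n$
will be called a \emph{backward e-flow}.
Our statements about the first $N$ steps will only need $Z_1,\dots,Z_N$ to be exchangeable.

Fix $c>1$ and set $p:=1/c$.
We write $[i,n]$ for $\{i,\dots,n\}$
and $\beta_n$ for a binomial random variable with parameters $n$ and $p$.
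For a \emph{discount factor} $q\in[1-p,1]$, put
\[
  R_q(i,n):=\sum_{j=i}^n q^{j-i}e_i\dots e_j,
\]
so that $R_q(n+1,n)=0$ and
\begin{equation}\label{eq:R}
  R_q(i,n)=e_i\bigl(1+qR_q(i+1,n)\bigr).
\end{equation}
The interval $[i,n]$ is \emph{$q$-critical} if $R_q(i,n)\ge c$.
Each of our procedures raises alarms at the times
\begin{equation}\label{eq:tau}
  \tau_k:=\min\Bigl\{n>\tau_{k-1}:\max_{\tau_{k-1}<i\le n}S(i,n)\ge c\Bigr\},
  \quad k=1,2,\dots,
\end{equation}
where $\tau_0:=0$ and $\min\emptyset:=\infty$, and we set $A_n:=\max\{k:\tau_k\le n\}$.
The choices of $S$ are:
\begin{itemize}
\item
  $S(i,n)=e_i\dots e_n$ for the \emph{conformal CUSUM e-procedure} \cite{Page,VNG};
\item
  $S=R_1$ for the \emph{reverse Shiryaev--Roberts procedure} \cite{VNG};
\item
  $S=R_{1-p}$ for the \emph{discounted procedure}.
\end{itemize}
(Geometric weights in such sums go back to Shiryaev's Bayesian statistic \cite{Shiryaev},
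where the factor exceeds 1.)

\begin{example}\label{ex:constant}
  If all $e_n$ equal 1, the reverse Shiryaev--Roberts procedure
  raises an alarm every $\lceil c\rceil$ steps,
  a drawback pointed out in \cite[Example~7]{VNG}.
  The discounted procedure, like CUSUM, stays silent,
  since every partial sum of $\sum_{j\ge0}(1-p)^j$ is below $c$.
  If all $e_n$ equal $1.02$ and $c=1000$,
  then $\tau_1$ is 349 for CUSUM, 159 for the discounted procedure,
  and 153 for reverse Shiryaev--Roberts.
\end{example}

The recursion \eqref{eq:R} runs backwards, and our main tool is its inverse.
Given a binary sequence $b_1,b_2,\dots$, where $b_n=1$ stands for an alarm, set $D_0:=1$ and
\begin{equation}\label{eq:D}
  P_n:=\frac{D_{n-1}}{e_n},
  \qquad
  D_n:=
  \begin{cases}
    1 & \text{if $b_n=1$},\\
    \min\bigl(1,(P_n-p)/q\bigr) & \text{if $b_n=0$},
  \end{cases}
\end{equation}
with $P_n:=\infty$ if $e_n=0$.
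We call $b_1,b_2,\dots$ \emph{compliant} if $b_n=1$ whenever $P_n\le p$.
In this case $D_n\in(0,1]$ for all $n$.

\begin{lemma}\label{lem:path}
  Let $q\in[1-p,1]$, and let $b_1,b_2,\dots$ be compliant.
  \begin{enumerate}
  \item[(a)]
    If $e_i\dots e_n\ge c$, then $[i,n]$ contains a $q$-critical interval.
  \item[(b)]
    Every $q$-critical interval contains a $j$ with $b_j=1$.
  \item[(c)]
    If $P_n\le p$, there is a $q$-critical $[i,n]$ such that $b_j=0$ for $i\le j<n$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Write $R_j:=R_q(j,n)$.

  (a) Suppose $R_j<c$ for all $j\in[i,n]$.
  Since $1+qr\ge r$ for $r\in[0,c]$,
  \eqref{eq:R} gives $R_n=e_n$ and $R_j\ge e_jR_{j+1}$.
  Hence $R_i\ge e_i\dots e_n\ge c$, a contradiction.

  (b) Suppose $b_i=\dots=b_n=0$.
  We show that $D_j>pR_{j+1}$ for $j=n,\dots,i-1$.
  This is clear for $j=n$.
  If it holds for some $j\ge i$, then $P_j\ge p+qD_j>p(1+qR_{j+1})$,
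  and multiplying by $e_j$ gives $D_{j-1}>pR_j$
  (for $e_j=0$ this just says $D_{j-1}>0$).
  Thus $pR_i<D_{i-1}\le1$, and $[i,n]$ is not $q$-critical.

  (c) Take the largest $i\le n$ with $D_{i-1}=1$.
  For $i\le j<n$ we have $D_j<1$, and so $b_j=0$ and $D_{j-1}=e_j(p+qD_j)$.
  Starting from $D_{n-1}\le pe_n=pR_n$ and using \eqref{eq:R},
  we arrive at $1=D_{i-1}\le pR_i$.
\end{proof}

By (b) and (c), the procedure \eqref{eq:tau} with $S=R_q$
is obtained by setting $b_n=1$ exactly when $P_n\le p$.
So it takes a constant number of operations per e-value.

\section{The conformal CUSUM e-procedure: validity}
\label{sec:CUSUM}

For $q\in[1-p,1]$, define a distribution function on the positive integers by
\[
  F_q(t):=\min\bigl(1,\;p(1+q+\dots+q^{t-1})\bigr),
  \qquad F_q(0):=0.
\]
A \emph{$q$-renewal sequence} is a random binary sequence
whose 1s occur at the times $T_1,T_1+T_2,\dots$,
where the $T_k$ are IID with distribution function $F_q$.
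Since $F_{1-p}(t)=1-(1-p)^t$,
a $(1-p)$-renewal sequence is an IID Bernoulli sequence with parameter $p$.
At the other extreme, $F_1(t)=\min(1,t/c)$.

Let $\theta_1,\theta_2,\dots$ be IID, uniform on $[0,1]$, and independent of the observations.
A \emph{randomized online procedure} is a sequence of binary variables $B_n$,
each a fixed measurable function of $Z_1,\dots,Z_n,\theta_1,\dots,\theta_n$.

\begin{theorem}\label{thm:main}
  For every conformal e-predictor, every $c>1$, and every $q\in[1-1/c,1]$,
  there is a randomized online procedure $B_1,B_2,\dots$ with the following properties.
  \begin{enumerate}
  \item[(i)]
    For all values of the observations and random numbers,
    every $q$-critical interval, and every interval $[i,n]$ with $e_i\dots e_n\ge c$,
    contains a $j$ with $B_j=1$.
  \item[(ii)]
    Under every exchangeable distribution, $B_1,B_2,\dots$ is a $q$-renewal sequence.
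    In particular, for $q=1-1/c$ the $B_n$ are independent and $\P(B_n=1)=1/c$.
  \end{enumerate}
  For an arbitrary backward e-flow, there is a $q$-renewal sequence satisfying (i)
  on an extension of the probability space.
\end{theorem}

The proof is given in Appendix~\ref{app:main}.
For $q=1-p$ its idea is that $D_n$ in \eqref{eq:D} is a p-value
conditionally on $\FFF_{n+1}$ and on the alarms raised so far.
Division by the next e-value preserves this property,
provided the past alarms are independent of $\FFF_{n+1}$.
We maintain that independence by adding just enough alarms
to make their conditional probability exactly $p$.

Two ingredients are borrowed.
Independence obtained by conditioning backwards in time
is the mechanism behind the validity of conformal prediction \cite{Vovk2002}.
Fixing the conditional probability of an alarm by a permutation distribution
is used in distribution-free control charts \cite{CZZ,Wu}.
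The new point is that such an exact calibration can be made to catch every critical interval.

\begin{corollary}\label{cor:CUSUM}
  Suppose the observations are exchangeable.
  For the conformal CUSUM e-procedure and for the discounted procedure,
  there are IID Bernoulli variables $B_n$ with parameter $1/c$
  such that, simultaneously for all $m<n$,
  \begin{equation}\label{eq:pathwise}
    A_n\le B_1+\dots+B_n,
    \qquad
    A_n-A_m\le1+B_{m+1}+\dots+B_n.
  \end{equation}
  In particular, for all $N$ and $k$,
  \begin{equation}\label{eq:three}
    \P(A_N\ge k)\le\P(\beta_N\ge k),
    \quad
    \P(\tau_1>N)\ge(1-1/c)^N,
    \quad
    \E\tau_k\ge kc.
  \end{equation}
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:main} with $q=1-p$.
  By (i), each of the disjoint intervals $[\tau_{k-1}+1,\tau_k]$ with $\tau_k<\infty$
  contains a $j$ with $B_j=1$.
  This gives \eqref{eq:pathwise} and the first two inequalities in \eqref{eq:three}.
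  It also shows that $\tau_k$ is at least the position of the $k$th 1, whose mean is $kc$.
\end{proof}

Because \eqref{eq:pathwise} is pathwise, time-uniform bounds transfer too.
For example, for $a\in(p,1)$,
Ville's inequality for the likelihood ratio of Bernoulli($a$) to Bernoulli($p$) gives
\[
  \P(\exists n\ge N:A_n\ge an)
  \le
  \exp\Bigl(-N\Bigl(a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}\Bigr)\Bigr).
\]

The sequence $B_n$ is also a procedure of change detection in its own right.
The last question in \cite[Sect.~7]{VNG} is motivated by the conservativeness of CUSUM.
For $q=1-p$, our procedure meets the target frequency $1/c$ exactly.
After a changepoint $N_0$, it raises an alarm in $[N_0+1,N_0+n]$
whenever $e_{N_0+1}\dots e_{N_0+n}\ge c$,
so lower bounds on this product, such as \cite[Proposition~8]{VNG}, bound its delay.
However, our formula for $B_n$ involves a sum over $n!$ permutations.
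Corollary~\ref{cor:CUSUM} does not require computing it.

Finally, suppose $X_1,\dots,X_N$ are nonnegative
and $\E(X_n\mid X_1,\dots,X_{n-1})\le1$ for all $n$,
as for likelihood ratios or the bets of a conformal test martingale.
Then $X_N,\dots,X_1$ is a backward e-flow,
and reversing time changes neither products nor the Bernoulli distribution.
By the last part of Theorem~\ref{thm:main},
the bound $\P(A_N\ge k)\le\P(\beta_N\ge k)$ also holds for CUSUM applied to $X_1,\dots,X_N$.
For this class of e-detectors,
it sharpens the bound $\P(\tau_1\le N)\le N/c$ and extends it to all alarms.

\section{The reverse Shiryaev--Roberts procedure: validity}
\label{sec:rSR}

For the reverse Shiryaev--Roberts procedure, domination by the binomial distribution
is ruled out by Example~\ref{ex:constant}.
Theorem~\ref{thm:main} still controls its first alarm.

\begin{corollary}\label{cor:first}
  Under exchangeability, the reverse Shiryaev--Roberts procedure satisfies
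  $\P(\tau_1\le N)\le N/c$ for all $N$, and $\E\tau_1\ge(c+1)/2$.
\end{corollary}

\begin{proof}
  Theorem~\ref{thm:main} with $q=1$ gives $\P(\tau_1\le N)\le F_1(N)$.
  Since the trapezoidal rule overestimates the integral of a convex function,
  \[
    \E\tau_1\ge\sum_{N=0}^{\infty}(1-N/c)^+
    \ge\frac12+\int_0^\infty(1-x/c)^+\,\mathrm{d}x
    =\frac{c+1}{2}.
    \qedhere
  \]
\end{proof}

A 1-renewal sequence has frequency about $2/c$,
so the later alarms need a different argument.
For an interval $I$, let $\nu(I)$ be the largest number
of disjoint 1-critical intervals contained in $I$.
Every $q$-critical interval is 1-critical,
and so, using Lemma~\ref{lem:path}(a) for CUSUM,
all three procedures satisfy $A_N\le\nu([1,N])$.

\begin{theorem}\label{thm:rSR}
  Suppose the observations are exchangeable or, more generally,
  that $E_1,E_2,\dots$ is a backward e-flow.
  Let $I$ be an interval consisting of $N$ steps.
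  \begin{enumerate}
  \item[(a)]
    For every nondecreasing convex $\phi:[0,\infty)\to[0,\infty)$,
    we have $\E\phi(\nu(I))\le\E\phi(\beta_N)$.
  \item[(b)]
    For every $k\ge1$, we have $\P(\nu(I)\ge k)\le2\,\P(\beta_N\ge k)$.
  \end{enumerate}
  In particular, the reverse Shiryaev--Roberts procedure satisfies
  \begin{equation}\label{eq:two}
    \E A_N\le N/c,
    \qquad
    \P(A_N\ge k)\le2\,\P(\beta_N\ge k).
  \end{equation}
\end{theorem}

The standard passage from a convex comparison such as (a) to a tail bound,
as in Bentkus \cite{Bentkus}, costs a factor of $\mathrm{e}$.
We obtain the factor 2 by a separate argument.
Part (a) yields the following refinement of \eqref{eq:old}.

\begin{corollary}\label{cor:LIL}
  Under exchangeability, each of the three procedures satisfies
  \begin{equation}\label{eq:LIL}
    \limsup_{n\to\infty}\frac{A_n-n/c}{\sqrt{2n\ln\ln n}}\le\frac{\sqrt{c-1}}{c}
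    \quad\text{a.s.}
  \end{equation}
\end{corollary}

Both statements are proved in Appendix~\ref{app:rSR}.

\section{Tightness}
\label{sec:tight}

If the $E_n$ are independent and equal to $c$ with probability $1/c$ and to 0 otherwise,
the alarms of all three procedures form an IID Bernoulli sequence,
and all inequalities in \eqref{eq:three} become equalities.
So for backward e-flows they are exact for every $c$, $N$, and $k$.
Conformal e-variables satisfy $E_n\le n$ and cannot reproduce this example literally.
The next proposition shows that they come close.

\begin{proposition}\label{prop:tight}
  Let the observations be IID and uniform on $\mathbf{Z}=[0,1]$.
  Each of the following holds for some conformal e-predictor depending on $c$.
  \begin{enumerate}
  \item[(a)]
    For all three procedures, alarms at different steps are independent,
    the probability of an alarm at step $n$ is $\lfloor n/c\rfloor/n$,
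    and \eqref{eq:LIL} holds with equality.
  \item[(b)]
    The CUSUM and discounted procedures satisfy $\E\tau_k\le kc(1+O(c^{-1/4}))$
    as $c\to\infty$, uniformly in $k$.
  \item[(c)]
    The reverse Shiryaev--Roberts procedure satisfies $\E\tau_1\le c/2+O(\sqrt c)$.
  \item[(d)]
    For integer $c\ge2$, the factor 2 in \eqref{eq:two} cannot be replaced by a smaller constant.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\rho_n:=|\{i\le n:Z_i\ge Z_n\}|$.
  These sequential ranks are independent, and $\rho_n$ is uniform on $[1,n]$.
  For every $x>1$, the formula
  \begin{equation}\label{eq:rank}
    E_n:=x\,\one\{\rho_n\le n/x\}
  \end{equation}
  defines a conformal e-predictor,
  because at most $\lfloor n/x\rfloor$ of any $n$ observations have rank at most $n/x$.

  (a) Take $x=c$.
  Each procedure raises an alarm exactly when $E_n=c$.
  So $A_n$ is a sum of independent indicators
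  with mean $np+O(\ln n)$ and variance $np(1-p)+O(\ln n)$,
  and Kolmogorov's law of the iterated logarithm applies.

  (b) Take $x=\sqrt c$ and $m:=\lceil c^{3/4}\rceil$.
  After step $m$, the events $E_n=x$ are independent
  and have probability at least $s:=c^{-1/2}-c^{-3/4}$.
  Two consecutive such events give an interval with product $c$.
  By induction in $k$, using Lemma~\ref{lem:path}(a) for the discounted procedure,
  $\tau_k\le n$ whenever $[1,n]$ contains $k$ disjoint intervals of this kind.
  The mean waiting time for two consecutive successes in Bernoulli trials with parameter $s$
  is $s^{-1}+s^{-2}$.
  Hence $\E\tau_k\le m+k(s^{-1}+s^{-2})$.

  (c) Let $m:=\lceil\sqrt c\rceil$.
  Set $E_1:=0$, $E_n:=1$ for $n>m$, and
  \[
    E_n:=\frac{n}{n-1}\,\one\{Z_n<\max(Z_1,\dots,Z_n)\},
    \quad 2\le n\le m.
  \]
  The position $J$ of the largest of $Z_1,\dots,Z_m$ is uniform on $[1,m]$,
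  and $E_{J+1}\dots E_j=m/J$ for all $j>m$.
  Therefore $\tau_1\le m+\lceil cJ/m\rceil$,
  and $\E\tau_1\le m+1+c(m+1)/(2m)$.

  (d) For $f\equiv1$ we have $A_{kc}=k$,
  whereas $\P(\beta_{kc}\ge k)\to1/2$ as $k\to\infty$.
\end{proof}

By (c), the bound $\E\tau_1\ge c$ for CUSUM could not have been obtained
by comparison with the reverse Shiryaev--Roberts procedure,
which is the route to \eqref{eq:old} in \cite{VNG}.

The next proposition explains the choice of the discounted procedure.
If only \eqref{eq:flow} is known about the e-values,
adding a single sequence to those on which it raises an alarm
destroys the geometric bound in \eqref{eq:three}.

\begin{proposition}\label{prop:maximal}
  Let $q=1-p$, and let $(e_1,\dots,e_N)\in[0,\infty)^N$ have no $q$-critical interval.
  Then there is a backward e-flow for which the discounted procedure satisfies
  \[
    \P\bigl(\tau_1\le N\text{ or }(E_1,\dots,E_N)=(e_1,\dots,e_N)\bigr)>1-q^N.
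  \]
\end{proposition}

\begin{proof}
  We generate $E_N,\dots,E_1$ in this order, each with conditional mean 1.
  Put $R_{N+1}:=0$, $Y_i:=1+qR_{i+1}$, and $R_i:=Y_iE_i$.
  Notice that $R_{i+1}<c$ implies $c/Y_i>1$.
  While $E_j=e_j$ for all $j>i$,
  let $E_i$ take values in $\{0,e_i,c/Y_i\}$, with positive probability at $e_i$.
  After the first deviation from the given sequence, let $E_i$ take values in $\{0,c/Y_i\}$.
  Once $R$ has reached $c$, set the remaining $E_i$ to 1 instead.

  The process $q^{i-1}(1-pR_i)$, $i=N+1,\dots,1$, stopped when $R$ reaches $c$,
  is a martingale, since $1-pY_i=q(1-pR_{i+1})$.
  It starts from $q^N$.
  If $R$ reaches $c$, its final value is 0 and $\tau_1\le N$.
  On the given sequence, which has positive probability, its final value is positive.
  In all other cases its final value is 1,
  and so these cases have probability less than $q^N$.
\end{proof}

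Auxiliary martingales of this form were used by Koolen, P\'erez-Ortiz, and Lardy \cite{KPL}
to obtain product-form bounds on the probability of a single crossing.

Our last example shows that the threshold has to be fixed in Theorem~\ref{thm:main}.

\begin{example}\label{ex:levels}
  One might hope for independent uniform $U_n$
  such that $\one\{U_n\le1/c\}$ satisfies (i) for all $c$ at once.
  Let $E_1,E_2$ be independent and uniform on $\{0,2\}$.
  Taking $c=2$ forces $\{E_n=2\}=\{U_n\le1/2\}$ a.s.
  Then on the event $U_1,U_2\in(1/4,1/2]$ we have $E_1E_2=4$,
  and (i) fails for $c=4$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The asymptotic property \eqref{eq:old} does not distinguish between the three procedures,
but their non-asymptotic properties do:
\begin{enumerate}
\item
  The false alarms of the conformal CUSUM e-procedure are dominated by coin tossing.
  In particular, it has both guarantees advocated in \cite{Ramdas2},
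  although it uses no randomization and its products are not martingales.
\item
  The discounted procedure has the same guarantees,
  and its $k$th alarm never comes later than that of CUSUM.
\item
  The reverse Shiryaev--Roberts procedure loses a factor of 2 in the worst case,
  both in the tail of the number of false alarms
  and, for large $c$, in the expected time of the first one.
\end{enumerate}

We leave the following questions open:
\begin{itemize}
\item
  Can a procedure with the properties in Theorem~\ref{thm:main}
  be computed in polynomial time for useful conformal e-predictors,
  such as normalized likelihood ratios?
\item
  Corollary~\ref{cor:CUSUM} bounds $\E\tau_k$.
  What is the best lower bound on the mean of an individual gap $\tau_k-\tau_{k-1}$ for $k\ge2$?
\item
  How much must the e-values be reduced
  for a version of Theorem~\ref{thm:main} to hold for all thresholds simultaneously?
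\end{itemize}

\appendix
\section{Proof for Sect.~\ref{sec:CUSUM}}
\label{app:main}

We prove Theorem~\ref{thm:main} first for a backward e-flow,
with $\theta_1,\theta_2,\dots$ independent of $\FFF_1$.
Then we check that in the conformal case the construction is online
and does not depend on the distribution of the observations.

\subsection*{The construction}

For integers $t\ge0$ with $F_q(t)<1$, set
\[
  \kappa_t:=\frac{q^t}{1-F_q(t)},
  \qquad
  h_t:=\frac{F_q(t+1)-F_q(t)}{1-F_q(t)}=\min(1,p\kappa_t).
\]
Then $\kappa_0=1$ and, if $h_t<1$,
\begin{equation}\label{eq:kappa}
  \kappa_{t+1}=\frac{q\kappa_t}{1-h_t}=\frac{q\kappa_t}{1-p\kappa_t}.
\end{equation}
Since $q\ge1-p$, induction shows that $\kappa_t\ge1$.
Let $t_n$ be the number of consecutive 0s at the end of $B_1,\dots,B_n$, with $t_0:=0$,
and let $\BBB_n$ be the $\sigma$-algebra generated by $B_1,\dots,B_n$.
The sequence $B_1,B_2,\dots$ is a $q$-renewal sequence if
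$\P(B_n=1\mid\BBB_{n-1})=h_{t_{n-1}}$ for all $n$.

Suppose $B_1,\dots,B_{n-1}$ have been defined,
and let $P_n$ be given by \eqref{eq:D} applied to the $E_j$ and $B_j$.
Let $\mu_n$ be a regular conditional distribution of $P_n\in(0,\infty]$ given
$\GGG_n:=\FFF_{n+1}\vee\BBB_{n-1}$.
Define
\begin{align}
  U_n&:=\mu_n\bigl((0,P_n)\bigr)+\theta_n\,\mu_n(\{P_n\}),\notag\\
  B_n&:=\one\{U_n\le h_{t_{n-1}}\text{ or }P_n\le p\}.\label{eq:B}
\end{align}
The variable $U_n$ is the randomized probability integral transform of $P_n$
(see, e.g., \cite{Ruschendorf}),
and so it is uniform on $[0,1]$ conditionally on $\GGG_n$.
If $h_{t_{n-1}}=1$, then $B_n=1$; hence $F_q(t_n)<1$ always, and the construction can continue.
The sequence $B_n$ is compliant by definition,
so (i) follows from Lemma~\ref{lem:path}(a) and (b).

\subsection*{The distribution of the alarms}

We prove the following two statements together by induction in $n$.
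\begin{enumerate}
\item[(I$_n$)]
  The vector $(B_1,\dots,B_n)$ is independent of $\FFF_{n+1}$
  and is distributed as the beginning of a $q$-renewal sequence.
\item[(II$_n$)]
  For all $u\ge0$, $\P(D_n\le u\mid\FFF_{n+1}\vee\BBB_n)\le\kappa_{t_n}u$ a.s.
\end{enumerate}
They hold for $n=0$ because $D_0=\kappa_0=1$.
Assume them for $n-1$, and write $\kappa:=\kappa_{t_{n-1}}$ and $h:=h_{t_{n-1}}$.
Both are $\BBB_{n-1}$-measurable.

By right-continuity, a regular conditional distribution of $D_{n-1}$
almost surely satisfies (II$_{n-1}$) for all $u$ simultaneously.
We may therefore substitute the $\FFF_n$-measurable value $uE_n$ for $u$:
\[
  \P(P_n\le u\mid\FFF_n\vee\BBB_{n-1})
  =
  \P(D_{n-1}\le uE_n\mid\FFF_n\vee\BBB_{n-1})
  \le\kappa uE_n.
\]
By (I$_{n-1}$), $\BBB_{n-1}$ is independent of $\FFF_n$,
which contains $\FFF_{n+1}$ and makes $E_n$ measurable.
Hence $\E(E_n\mid\GGG_n)=\E(E_n\mid\FFF_{n+1})\le1$.
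Conditioning the last display on $\GGG_n$ and using right-continuity again,
we obtain $\mu_n((0,u])\le\kappa u$ for all $u$, a.s.
Consequently,
\begin{equation}\label{eq:key}
  U_n\le\kappa P_n\quad\text{a.s.}
\end{equation}

By \eqref{eq:key}, $P_n\le p$ implies $U_n\le\min(1,\kappa p)=h$.
So the second condition in \eqref{eq:B} is almost surely redundant,
and $\P(B_n=1\mid\GGG_n)=h$.
Together with (I$_{n-1}$) and $\FFF_{n+1}\subseteq\FFF_n$, this proves (I$_n$).

The inequality in (II$_n$) is trivial for $u\ge1$, since $\kappa_{t_n}\ge1$.
Let $u<1$.
On the event $B_n=1$ we have $D_n=1$, and the conditional probability is 0.
On the event $B_n=0$ we have $h=\kappa p<1$,
and $D_n\le u$ means $P_n\le p+qu$.
By \eqref{eq:key}, this implies $h<U_n\le h+\kappa qu$.
Therefore, on the event $B_n=0$,
\[
  \P(D_n\le u\mid\FFF_{n+1}\vee\BBB_n)
  =
  \frac{\P(D_n\le u,\,B_n=0\mid\GGG_n)}{1-h}
  \le
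  \frac{\kappa qu}{1-h}
  =
  \kappa_{t_n}u,
\]
by \eqref{eq:kappa}.
This completes the induction.

\subsection*{The conformal case}

It remains to choose $\mu_n$ as a fixed function of $Z_1,\dots,Z_n$ and $B_1,\dots,B_{n-1}$.
Suppose this has been done at the earlier steps.
For $z\in\mathbf{Z}^n$ and $b\in\{0,1\}^{n-1}$,
let $w(z,b)$ be the probability, over $\theta_1,\dots,\theta_{n-1}$,
that the procedure outputs $b$ on the observations $z_1,\dots,z_{n-1}$.
When $w(z,b)>0$, let $P_n(z,b)$ be the value given by \eqref{eq:D}.
Define
\[
  \mu(z,b):=\frac{\sum_\pi w(z^\pi,b)\,\delta_{P_n(z^\pi,b)}}{\sum_\pi w(z^\pi,b)},
\]
where $z^\pi$ ranges over the $n!$ reorderings of $z$,
$\delta_x$ is the point mass at $x$, and terms of zero weight are omitted.
If the denominator vanishes, set $\mu(z,b):=\delta_\infty$.

Let the observations be exchangeable,
and put $Z:=(Z_1,\dots,Z_n)$ and $B:=(B_1,\dots,B_{n-1})$.
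Fix $b$, an event $C\in\FFF_{n+1}$, and a Borel set $H\subseteq(0,\infty]$.
Both $C$ and $\mu(Z,b)$ are invariant under reordering the first $n$ observations, and so
\begin{align*}
  \P(C,\,B=b,\,P_n\in H)
  &=\E\Bigl(\one_C\,\frac1{n!}\sum_\pi w(Z^\pi,b)\,\one\{P_n(Z^\pi,b)\in H\}\Bigr)\\
  &=\E\Bigl(\one_C\,\mu(Z,b)(H)\,\frac1{n!}\sum_\pi w(Z^\pi,b)\Bigr)\\
  &=\E\bigl(\one_C\,\mu(Z,b)(H)\,\one\{B=b\}\bigr).
\end{align*}
Thus $\mu_n:=\mu(Z,B)$, which is $\GGG_n$-measurable,
is a regular conditional distribution of $P_n$ given $\GGG_n$
under every exchangeable distribution.
With this choice, \eqref{eq:B} is a randomized online procedure satisfying (ii).
It is compliant on all inputs and so satisfies (i).
\qed

\section{Proofs for Sect.~\ref{sec:rSR}}
\label{app:rSR}

As in \cite[Appendix~A]{VNG}, we run the Shiryaev--Roberts procedure backwards.
Shifting indices preserves \eqref{eq:flow}, so we may assume $I=[1,N]$.
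Set $K_{N+1}:=r_{N+1}:=0$ and, for $i=N,\dots,1$,
\[
  Y_i:=(r_{i+1}+1)E_i,
  \qquad
  (K_i,r_i):=
  \begin{cases}
    (K_{i+1}+1,\,0) & \text{if $Y_i\ge c$},\\
    (K_{i+1},\,Y_i) & \text{otherwise}.
  \end{cases}
\]
If $Y_j<c$ for all $j\in[i,n]$,
then \eqref{eq:R} and induction give $R_1(i,n)\le Y_i<c$.
So each 1-critical interval in $I$ contains a $j$ with $Y_j\ge c$, and $\nu(I)\le K_1$.

Both parts of Theorem~\ref{thm:rSR} will follow from the next lemma.
We write $\Delta u(n):=u(n+1)-u(n)$ and $x\wedge y:=\min(x,y)$.

\begin{lemma}\label{lem:verify}
  Let $M\in(0,\infty]$.
  Let $u_0,u_1,\dots$ be nonnegative, nondecreasing, convex functions on $\{0,1,\dots\}$
  such that, for all $j$ and $n$,
  \begin{equation}\label{eq:condition}
    M\wedge u_{j+1}(n)\le u_j(n)+c\,\Delta u_j(n).
  \end{equation}
  Then $\E\bigl(M\wedge u_{K_1}(0)\bigr)\le M\wedge u_0(N)$.
\end{lemma}

\begin{proof}
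  The function $V_n(j,r):=M\wedge(u_j(n)+r\Delta u_j(n))$
  is concave and nondecreasing in $r\ge0$.
  By \eqref{eq:condition}, $V_n(j+1,0)\le V_n(j,r)$ for $r\ge c$.
  By the convexity of $u_j$, $V_n(j,r+1)\le V_{n+1}(j,r)$.
  These facts, Jensen's inequality, and \eqref{eq:flow} give
  \begin{align*}
    \E\bigl(V_{i-1}(K_i,r_i)\mid\FFF_{i+1}\bigr)
    &\le\E\bigl(V_{i-1}(K_{i+1},Y_i)\mid\FFF_{i+1}\bigr)\\
    &\le V_{i-1}(K_{i+1},r_{i+1}+1)
    \le V_i(K_{i+1},r_{i+1}).
  \end{align*}
  Hence $\E V_0(K_1,0)\le\E V_0(K_1,r_1)\le V_N(0,0)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rSR}(a)}

Take $M:=\infty$ and $u_j(n):=\E\phi(j+\beta_n)$.
Then
\[
  \Delta u_j(n)=p\bigl(u_{j+1}(n)-u_j(n)\bigr)=p\,\E\,\Delta\phi(j+\beta_n).
\]
The first equality gives \eqref{eq:condition}.
The second shows that $\Delta u_j(n)$ is nonnegative and nondecreasing in $n$.
By Lemma~\ref{lem:verify}, $\E\phi(\nu(I))\le\E\phi(K_1)\le\E\phi(\beta_N)$.
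\qed

\subsection*{Proof of Theorem~\ref{thm:rSR}(b)}

For $m\ge1$, let $G_m(n):=2\,\P(\beta_n\ge m)$,
extended to $[0,\infty)$ by linear interpolation.
We will apply Lemma~\ref{lem:verify} to convex modifications of these functions.
The slope of $G_m$ on $[n,n+1]$ is $\gamma_m(n):=2p\,\P(\beta_n=m-1)$.
We need three facts.
First, for $m\ge2$ and integer $n$,
\begin{equation}\label{eq:G}
  G_m(n)+c\gamma_m(n)=G_{m-1}(n).
\end{equation}
Second, for $n\ge1$,
\begin{equation}\label{eq:unimodal}
  \begin{aligned}
    \gamma_m(n)&\ge\gamma_m(n-1)&&\text{if $n\le(m-1)c$},\\
    \gamma_m(n)&\le\gamma_m(n-1)&&\text{if $n>(m-1)c$}.
  \end{aligned}
\end{equation}
Indeed, $\gamma_m(n-1)=0$ for $n<m$,
and $\gamma_m(n)/\gamma_m(n-1)=n(1-p)/(n-m+1)$ for $n\ge m$.
Third,
\begin{equation}\label{eq:median}
  G_m(mc)\ge1.
\end{equation}
To see this, notice that $G_m(mc)/2$ is the probability of at least $m$ successes
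in independent trials of which $\lfloor mc\rfloor$ have success probability $p$
and one has success probability $(mc-\lfloor mc\rfloor)p$.
The mean number of successes is $m$.
By a theorem of Jogdeo and Samuels \cite{JS},
if the mean number of successes in independent trials is an integer, it is also a median.
This gives \eqref{eq:median}.

Let $\lambda_m$ be the maximum of $(1-G_m(n))/(mc-n)$ over the integers $0\le n<mc$,
and let $n_m$ be the smallest integer attaining it.
Since $G_m(0)=0$, we have $\lambda_m>0$.
The line
\[
  L_m(s):=1-\lambda_m(mc-s)
\]
satisfies $L_m\le G_m$ at those integers and, by \eqref{eq:median}, at $mc$.
Hence $L_m(s)\le G_m(s)$ for all real $0\le s\le mc$, with equality at $n_m$.
If $n_m\ge1$, the inequality is strict at $n_m-1$, and so
\begin{equation}\label{eq:slopes}
  \gamma_m(n_m-1)<\lambda_m\le\gamma_m(n_m).
\end{equation}
By \eqref{eq:unimodal}, it follows that $n_m\le(m-1)c$,
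which is also true when $n_m=0$.
Define
\[
  v_m(s):=
  \begin{cases}
    G_m(s) & \text{if $0\le s\le n_m$},\\
    L_m(s) & \text{if $s\ge n_m$}.
  \end{cases}
\]
By \eqref{eq:unimodal} and \eqref{eq:slopes}, $v_m$ is convex and nondecreasing.
Moreover, $v_m(0)=0$, $v_m(mc)=1$, and $v_m(s)\le G_m(s)$ for $s\le mc$.
In view of \eqref{eq:median}, $1\wedge v_m\le G_m$ everywhere.
Set $v_m:=1$ for $m\le0$.

We claim that, for all integers $m$ and $n\ge0$,
\begin{equation}\label{eq:claim}
  1\wedge v_{m-1}(n)\le v_m(n)+c\,\Delta v_m(n).
\end{equation}
This is trivial for $m\le0$, so let $m\ge1$.
If $n<n_m$, then $m\ge2$,
and by \eqref{eq:G} the right-hand side is $G_{m-1}(n)\ge1\wedge v_{m-1}(n)$.
If $n\ge n_m$, the right-hand side is $L_m(n+c)$,
which is at least 1 when $n\ge(m-1)c$.

There remains the case $n_m\le n<(m-1)c$, in which $m\ge2$.
Since $v_{m-1}$ is convex, it suffices to check $v_{m-1}(s)\le L_m(s+c)$
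at $s=(m-1)c$ and at $s=\max(n_m-1,0)$.
At the former point both sides equal 1.
If $n_m=0$, we have $v_{m-1}(0)=0=L_m(0)\le L_m(c)$.
If $n_m\ge1$ and $s=n_m-1$, then \eqref{eq:slopes} and \eqref{eq:G} give
\[
  L_m(s+c)=G_m(n_m)+(c-1)\lambda_m
  \ge G_m(s)+c\gamma_m(s)
  =G_{m-1}(s)\ge v_{m-1}(s).
\]
This proves \eqref{eq:claim}.

Lemma~\ref{lem:verify} now applies with $M:=1$ and $u_j:=v_{k-j}$.
Since $u_j=1$ for $j\ge k$,
\[
  \P(\nu(I)\ge k)\le\P(K_1\ge k)\le1\wedge v_k(N)\le G_k(N)=2\,\P(\beta_N\ge k).
\]
\qed

\subsection*{Proof of Corollary~\ref{cor:LIL}}

We use dyadic chaining.
Put $\xi(I):=\nu(I)-p|I|$ and $\sigma^2:=p(1-p)=(c-1)/c^2$.
If $I$ and $J$ are adjacent intervals,
at most one member of a disjoint family of intervals meets both, so
\begin{equation}\label{eq:subadd}
  \xi(I\cup J)\le\xi(I)+\xi(J)+1.
\end{equation}
By Theorem~\ref{thm:rSR}(a) for exponential $\phi$,
the Hoeffding and Bernstein bounds for the upper tail of the binomial distribution,
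which are derived from its moment generating function \cite[Chap.~2]{BLM},
hold for $\xi(I)$.
That is, for $x>0$,
\begin{equation}\label{eq:HB}
  \P(\xi(I)\ge x)
  \le
  \exp\Bigl(-\frac{2x^2}{|I|}\Bigr)
  \wedge
  \exp\Bigl(-\frac{x^2}{2(\sigma^2|I|+x/3)}\Bigr).
\end{equation}

Fix $\epsilon>0$ and an integer $s\ge1$, and let $j$ be a large integer.
Call the numbers $2^j+i2^{j-s}$, $0\le i<2^s$, \emph{grid points}.
By the second bound in \eqref{eq:HB}, for a given grid point $N$ the inequality
\begin{equation}\label{eq:grid}
  \xi([1,N])\le(1+\epsilon)\sigma\sqrt{2N\ln j}
\end{equation}
fails with probability at most $j^{-1-\epsilon}$.
For each $l=s+1,\dots,j$, split $[2^j+1,2^{j+1}]$ into $2^l$ intervals of length $2^{j-l}$.
By the first bound in \eqref{eq:HB}, for a given such interval $I$ the inequality
\begin{equation}\label{eq:dyadic}
  \xi(I)\le\sqrt{2^{j-l}(l+\ln j)}
\end{equation}
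fails with probability at most $\mathrm{e}^{-2l}j^{-2}$.
These probabilities have a finite sum over all $j$, $N$, $l$, and $I$.
By the Borel--Cantelli lemma,
almost surely all the inequalities \eqref{eq:grid} and \eqref{eq:dyadic} hold for all large $j$.

Let $2^j\le n<2^{j+1}$, and let $N$ be the largest grid point not exceeding $n$.
Then $[N+1,n]$ is a disjoint union of our intervals, at most one for each $l$.
By \eqref{eq:subadd}, and since $l+\ln j\le(l+1)\ln j$ for $j\ge3$,
\[
  A_n-pn\le\xi([1,n])
  \le\sqrt{n\ln j}\,\Bigl((1+\epsilon)\sigma\sqrt2+\sum_{l>s}\sqrt{(l+1)2^{-l}}\Bigr)+j.
\]
Here $\ln j\sim\ln\ln n$ and $j=O(\ln n)$.
Dividing by $\sqrt{2n\ln\ln n}$, taking the upper limit,
and then letting $s\to\infty$ and $\epsilon\to0$ along sequences, we obtain \eqref{eq:LIL}.
\qed

\begin{thebibliography}{99}

\bibitem{Bentkus}
Vidmantas Bentkus.
On Hoeffding's inequalities.
\emph{Annals of Probability}, 32:1650--1673, 2004.

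\bibitem{BR}
Swapnaneel Bhattacharyya and Aaditya Ramdas.
Optimal distribution-free sequential change detection with conformal martingales.
arXiv:2609.27179, 2026.

\bibitem{BLM}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\emph{Concentration Inequalities}.
Oxford University Press, Oxford, 2013.

\bibitem{CZZ}
Nan Chen, Xuemin Zi, and Changliang Zou.
A distribution-free multivariate control chart.
\emph{Technometrics}, 58:448--459, 2016.

\bibitem{JS}
Kumar Jogdeo and Stephen~M. Samuels.
Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation.
\emph{Annals of Mathematical Statistics}, 39:1191--1195, 1968.

\bibitem{KPL}
Wouter~M. Koolen, Muriel~Felipe P\'erez-Ortiz, and Tyron Lardy.
A generalisation of Ville's inequality to monotonic lower bounds and thresholds.
arXiv:2502.16019, 2025.

\bibitem{Page}
Ewan~S. Page.
Continuous inspection schemes.
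\emph{Biometrika}, 41:100--115, 1954.

\bibitem{Ramdas1}
Aaditya Ramdas.
Universality of e-detectors for ARL control.
arXiv:2608.12660, 2026.

\bibitem{Ramdas2}
Aaditya Ramdas.
Why ARL control (alone) can be meaningless in sequential change detection, and a fix.
arXiv:2612.19498, 2026.

\bibitem{Ruschendorf}
Ludger R\"uschendorf.
On the distributional transform, Sklar's theorem, and the empirical copula process.
\emph{Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

\bibitem{SRR}
Jaehyeok Shin, Aaditya Ramdas, and Alessandro Rinaldo.
E-detectors: a nonparametric framework for sequential change detection.
\emph{New England Journal of Statistics in Data Science}, 2:229--260, 2024.

\bibitem{Shiryaev}
Albert~N. Shiryaev.
On optimum methods in quickest detection problems.
\emph{Theory of Probability and Its Applications}, 8:22--46, 1963.

\bibitem{Vovk2002}
Vladimir Vovk.
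On-line Confidence Machines are well-calibrated.
In \emph{Proceedings of the Forty Third Annual Symposium on Foundations of Computer Science},
pages 187--196, 2002.

\bibitem{Vovk2020}
Vladimir Vovk.
Conformal e-prediction for change detection.
arXiv:2006.02329v1, 2020.

\bibitem{Vovk2021}
Vladimir Vovk.
Testing randomness online.
\emph{Statistical Science}, 36:595--611, 2021.

\bibitem{VNG}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
Conformal e-testing.
arXiv:2006.02329v2, 2024.

\bibitem{VNG2025}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
Validity and efficiency of the conformal CUSUM procedure.
\emph{Proceedings of Machine Learning Research}, 266:576--594, 2025.
Also arXiv:2412.03464.

\bibitem{Wu}
Tung-Lung Wu.
Distribution-free runs-based control charts.
arXiv:1801.06532, 2018.

\end{thebibliography}
\end{document}
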